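\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.76]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem*{thmA}{Theorem A}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exam}{Example}
\newtheorem{cro}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PiTwo}{\boldsymbol{\Pi}^1_2}
\newcommand{\SigTwo}{\boldsymbol{\Sigma}^1_2}
\newcommand{\SigOne}{\boldsymbol{\Sigma}^1_1}

\begin{document}

\title{The pure closed graph property is $\PiTwo$-complete\\ for large games on the unit interval\\ with an uncountable action space}
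\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large game has the pure closed graph property if every limit of mixed equilibrium action distributions of finite-player games converging to it is induced by one of its pure strategy equilibria. Chen, Wu and Xu gave two sufficient conditions for this property. We show that, for the Lebesgue unit interval of players and any uncountable compact metric action space, the games with the property form a $\PiTwo$-complete set. Hence no Borel, analytic or coanalytic condition on a game is both necessary and sufficient. The lower bound holds even if each player has at most two feasible actions and payoffs are affine in the action distribution. It comes from games whose equilibrium distributions form a segment, of which the pure equilibria induce an arbitrary analytic subset. As an application, we define a one-parameter family of such games for which ZFC, if consistent, cannot decide whether any member has the property.

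\bigskip
\textbf{JEL classification}: C62; C65; C72

\bigskip
\textbf{Keywords}: Large games, closed graph property, purification, descriptive set theory.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}\label{sec-intro}

A game with a continuum of players is meant to stand in for games with many players. It can do so only if the behavior found in those games survives in the limit. \cite{CWX} proved that it does when players may randomize: a limit of equilibrium action distributions of finite-player games is an equilibrium action distribution of the limit game. They also asked when every such limit is induced by a \emph{pure} equilibrium, and named this the pure closed graph property. Their Proposition~2 gives two sufficient conditions. One requires countably many actions and action sets. The other requires the $\sigma$-algebra of players to be nowhere equivalent to the one generated by the game.

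Neither condition is necessary for a given game. For instance, both fail if the players in the Lebesgue unit interval choose from $[0,1]$ and have distinct payoff functions that are strictly concave in the own action. Yet every equilibrium of such a game is pure. The known converses, such as those of \cite{QY2014} and \cite{QYZ2016}, answer a different question: they identify the spaces on which \emph{all} games behave well. Once the players form the unit interval and the action space is uncountable, some games have the property and some do not. One would like to weaken the two conditions until they tell these games apart.

This paper proves a lower bound for any such criterion. For the Lebesgue unit interval and any uncountable compact metric action space, the games with the pure closed graph property form a $\PiTwo$-complete set (Theorem~\ref{thm-complete}). The property amounts to the statement ``for every equilibrium distribution there is a pure equilibrium inducing it''. The theorem says that no equivalent statement has a simpler pattern of quantifiers. In particular, the property cannot be characterized by countably many inequalities between Borel functionals of the game, or by the existence of a point in a Polish space that satisfies such inequalities.

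Three features of the result deserve mention. (i) The games have a simple form. Each player has at most two feasible actions, payoffs are affine in the action distribution, and a pure equilibrium exists. (ii) No unusual approximation is needed. It is enough to consider mixed equilibria of the games played by the players $1/n,2/n,\dots,1$. (iii) The bound is exact. Along a line segment of such games, the parameters at which the property holds can form any $\PiTwo$ set, and no other set.

The proof rests on Theorem~\ref{thm-universal}, in which the equilibrium distributions form a segment and the pure equilibria induce any prescribed analytic subset of it. The familiar counterexamples to purification cannot give this. In them the action distribution determines the strategy profile, and it is easy to see whether that profile is pure. We need a single action distribution to be compatible with many profiles, so that finding a pure one is as hard as finding an infinite branch of a tree. To this end we adapt a construction of \cite{Kun2021} from measurable combinatorics.

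We then give three extensions. The lower bound also holds for $C^\infty$ payoffs with the common action set $[0,1]$. With an uncountable action space it holds on every atomless player space that is not saturated, whereas in all remaining cases every game has the property. On the other hand, the property is topologically generic on the unit interval, so the obstruction concerns exact criteria and not useful sufficient ones. As an application, we define a family of games for which both ``no member has the property'' and ``almost every member has it'' are consistent with ZFC, if ZFC is consistent.

Section~\ref{sec-model} sets out the model and Section~\ref{sec-main} states the main results. The extensions are in Section~\ref{sec-ext} and the application is in Section~\ref{sec-app}. Section~\ref{sec-lit} discusses earlier work. All proofs are collected in Section~\ref{sec-appendix}.

\section{Basic models}\label{sec-model}

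The first two subsections recall the framework of \cite{CWX}. The third explains how we measure the complexity of a property. We write $\bN=\{1,2,\dots\}$.

\subsection{Large games}

The players form a complete atomless probability space $(I,\cI,\lambda)$, and the actions form a compact metric space $(A,d)$. The set $\cM(A)$ of Borel probability measures carries the weak topology, which is induced by the dual bounded Lipschitz norm $\|\cdot\|$. Let $\cC_A$ be the space of nonempty compact subsets of $A$ with the Hausdorff metric. Let $\cU_A$ be the space of continuous functions on $A\times\cM(A)$ with the supremum norm.

A \emph{large game} is a measurable map $G\colon I\to\cC_A\times\cU_A$. We write $G(i)=(A_i,u_i)$ for the feasible set and the payoff of player $i$. A \emph{profile} is a measurable map $g\colon I\to\cM(A)$, and its \emph{societal summary} is $s(g)=\int_I g(i)\dd\lambda(i)$. A profile is \emph{pure} if almost every $g(i)$ is a Dirac measure, and we then regard it as a map into $A$.

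\begin{defn}\rm
A profile $g$ is a \emph{Nash equilibrium} of $G$ if, for almost every $i$, the measure $g(i)$ is concentrated on the maximizers of $u_i(\cdot,s(g))$ over $A_i$. We put
\[
E(G)=\{s(g): g\text{ is a Nash equilibrium}\},\qquad
P(G)=\{s(g): g\text{ is a pure Nash equilibrium}\}.
\]
\end{defn}

\subsection{Finite-player games}

A finite-player game $G^n$ gives each $i\in\{1,\dots,n\}$ a weight $\lambda^n(i)$ and a characteristic $G^n(i)=(A^n_i,u^n_i)\in\cC_A\times\cU_A$. The weights form a probability measure. When the actions $a_j\in A_j^n$ are played, player $i$ receives $u^n_i(a_i,\sum_j\lambda^n(j)\delta_{a_j})$. A Nash equilibrium $g^n$ is a mixed equilibrium in the usual sense, and $s(g^n)=\sum_j\lambda^n(j)g^n(j)$.

We write $G^n\to G$ if $\max_i\lambda^n(i)\to0$ and $\lambda^n(G^n)^{-1}\to\lambda G^{-1}$ weakly. We use the following result.

\begin{thmA}[{\citealp[Theorem 1 and Corollary 1]{CWX}}]
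Let $G^n\to G$, and let $g^n$ be a Nash equilibrium of $G^n$ for each $n$. If $s(g^n)\to\tau$, then $\tau\in E(G)$. If $E(G)=\{\tau\}$, then $s(g^n)\to\tau$.
\end{thmA}

When $I$ is the Lebesgue unit interval, the $n$th \emph{grid game} of $G$ has equal weights and the characteristics $G(1/n),G(2/n),\dots,G(1)$. If $G$ has at most countably many discontinuities, its grid games converge to it. Indeed, $F\circ G$ is then Riemann integrable for every bounded continuous $F$.

\subsection{Complexity of a property}

Let $\cG_A$ be the set of large games on the Lebesgue unit interval, with games identified if they agree almost everywhere. It is a Polish space under convergence in measure.

A subset of a Polish space $Z$ is \emph{analytic}, or $\SigOne$, if it is the projection of a closed subset of $Z\times\bN^\bN$. It is \emph{coanalytic} if its complement is analytic. It is $\PiTwo$ if it equals
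\[
\{z:(z,z')\in S\text{ for all }z'\in Z'\}
\]
for some Polish space $Z'$ and some analytic $S\subseteq Z\times Z'$. It is $\SigTwo$ if its complement is $\PiTwo$. A set in one of these classes is \emph{complete} for the class if every subset of the Cantor set in that class is its preimage under a continuous map.

Borel, analytic and coanalytic sets are all $\SigTwo$. A $\SigOne$-complete set is not Borel, and a $\PiTwo$-complete set is not $\SigTwo$. See \citet[Sections 14, 15 and 37]{Kechris1995} for these facts and for the properties of standard Borel spaces used below.

\section{Main results}\label{sec-main}

Subsection~\ref{subsec-ex} uses two examples to show how a societal summary can constrain individual behavior. Subsection~\ref{subsec-main} states the theorems.

\subsection{Motivating examples}\label{subsec-ex}

Both examples are well known in substance. All payoffs in them are zero, so every feasible profile is an equilibrium.

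\begin{exam}\label{ex-reveal}
Let $A=[-1,1]$, and let player $i\in[0,1]$ choose between $-i$ and $i$.
\end{exam}

\begin{claim}\label{claim-reveal}
The uniform distribution on $A$ is a limit of equilibrium summaries of the grid games, but no pure equilibrium of the large game induces it.
\end{claim}

Here an action reveals who chose it. A summary therefore leaves only one candidate profile to inspect. The next example leaves more.

\begin{exam}\label{ex-rotate}
Let $A$ be the circle $\bR/\mathbb{Z}$ and let $\alpha$ be irrational. Player $i\in[0,1]$ chooses between $i$ and $i+\alpha$.
\end{exam}

\begin{claim}\label{claim-rotate}
An equilibrium induces the uniform distribution if and only if almost all players choose their second action with the same probability $t\in[0,1]$.
\end{claim}

With its summary held fixed, this population acts as one variable $t$, and purity means $t\in\{0,1\}$. Our construction uses many such populations and lets them share actions, so that a fixed summary imposes logical constraints on their variables. The difficulty is that sharing allows the players of one population to offset those of another. We must prevent this, so that each population still acts as one variable.

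\subsection{The complexity of the pure closed graph property}\label{subsec-main}

\begin{defn}[\citealp{CWX}]\label{defn-pcg}\rm
A large game $G$ has the \emph{pure closed graph property} if $\tau\in P(G)$ whenever $G^n\to G$, each $g^n$ is a Nash equilibrium of $G^n$, and $s(g^n)\to\tau$.
\end{defn}

The finite-player games can be eliminated from this definition.

\begin{prop}\label{prop-criterion}
A large game $G$ has the pure closed graph property if and only if $P(G)=E(G)$. This remains true if Definition~\ref{defn-pcg} is restricted to pure equilibria $g^n$.
\end{prop}

By the second sentence, our complexity bounds also apply to the closed graph property for sequences of pure equilibria. The lower bound uses only the following games.

\begin{defn}\rm
A \emph{binary affine family} is a family $(G_\theta)_{\theta\in[0,1]}$ of large games with two properties. Each feasible set $A_i$ has at most two elements and does not depend on $\theta$. The payoffs have the form
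\[
u^\theta_i(a,\tau)=u^0_i(a,\tau)+\theta\,\widetilde u_i(a),
\]
where $u_i^0(a,\tau)$ is affine in $\tau$.
\end{defn}

One may read $\theta$ as the rate of a subsidy. On the Lebesgue unit interval, the map $\theta\mapsto G_\theta$ is continuous into $\cG_A$.

\begin{thm}\label{thm-complete}
Let $I$ be the Lebesgue unit interval and let $A$ be an uncountable compact metric space.
\begin{itemize}
\item[(i)] The games with the pure closed graph property form a $\PiTwo$-complete subset of $\cG_A$.
\item[(ii)] A set $\Theta\subseteq[0,1]$ is $\PiTwo$ if and only if there is a binary affine family with
\[
\Theta=\{\theta: G_\theta\text{ has the pure closed graph property}\}.
\]
The family can be chosen so that every $G_\theta$ has a pure Nash equilibrium.
\end{itemize}
\end{thm}

Consider any sufficient condition for the property that defines a Borel, or even a $\SigTwo$, subset of $\cG_A$. By part (ii), it misses a game that has the property, has affine payoffs, and gives each player at most two actions. We derive the lower bound from a more detailed statement.

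\begin{thm}\label{thm-universal}
Let $I$ and $A$ be as in Theorem~\ref{thm-complete}, and let $S\subseteq[0,1]^2$ be analytic. There are a binary affine family $(G_\theta)$ and distinct $\tau_0,\tau_1\in\cM(A)$ such that, with $\tau_p=(1-p)\tau_0+p\tau_1$, the following hold for every $\theta$.
\begin{itemize}
\item[(i)] $E(G_\theta)=\{\tau_p:p\in[0,1]\}$.
\item[(ii)] $P(G_\theta)=\{\tau_p:(\theta,p)\in S\}$.
\item[(iii)] The grid games of $G_\theta$ converge to $G_\theta$. For every $p\in[0,1]$ they have Nash equilibria $g^n$ with $s(g^n)\to\tau_p$.
\end{itemize}
\end{thm}

On the unit interval $P(G)$ is always analytic (Lemma~\ref{lem-upper}), so part (ii) exhausts the possibilities on a segment. In particular, $P(G)$ need not be Borel. By part (iii), testing the property only along the grid games gives the same answer for these families as Definition~\ref{defn-pcg}. The theorem also shows that mere existence lies one level below the closed graph property.

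\begin{cro}\label{cor-exist}
Let $I$ and $A$ be as in Theorem~\ref{thm-complete}. The games that have a pure Nash equilibrium form a $\SigOne$-complete subset of $\cG_A$.
\end{cro}

\section{Extensions}\label{sec-ext}

We examine three ways in which one might hope to avoid Theorem~\ref{thm-complete}.

\subsection{Smooth payoffs and a common action set}

The games in Theorem~\ref{thm-universal} have player-specific feasible sets and depend discontinuously on the player. Both features can be removed if we give up affine payoffs.

\begin{prop}\label{prop-smooth}
Let $I$ be the Lebesgue unit interval, let $A_i=A=[0,1]$ for all $i$, and let $\Theta\subseteq[0,1]$ be $\PiTwo$. There is a $C^\infty$ function $F$ on $[0,1]^4$ such that the game with payoffs
\[
u_i^\theta(a,\tau)=F\Bigl(i,a,\theta,\int b\dd\tau(b)\Bigr)-\int\frac{ab(1-a)(1-b)}{2-ab}\dd\tau(b)
\]
has the pure closed graph property exactly when $\theta\in\Theta$.
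\end{prop}

\subsection{Other player spaces}

A probability space is \emph{saturated} if there is no set of positive measure on which its $\sigma$-algebra is countably generated modulo null sets.

\begin{prop}\label{prop-dichotomy}
Let $(I,\cI,\lambda)$ be atomless and let $A$ be a compact metric space.
\begin{itemize}
\item[(1)] If $A$ is countable or $(I,\cI,\lambda)$ is saturated, every large game has the pure closed graph property.
\item[(2)] Otherwise, for every $\PiTwo$ set $\Theta\subseteq[0,1]$, there is a binary affine family on $(I,\cI,\lambda)$ such that $G_\theta$ has the property exactly when $\theta\in\Theta$.
\end{itemize}
\end{prop}

Part (1) follows from standard purification arguments and is included to complete the picture.\footnote{It shows that the countability of the range of the action correspondence, assumed in \citet[Proposition 2(1)]{CWX}, can be dropped.} Part (2) says that there is no intermediate case. If the property fails for one game with the given spaces, then every $\PiTwo$ set occurs.

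\subsection{Generic games}

Although it cannot be exact, a Borel sufficient condition can cover most games in the sense of category.

\begin{prop}\label{prop-generic}
For every compact metric space $A$, there is a dense $G_\delta$ subset of $\cG_A$ on which all Nash equilibria are pure. These games have the pure closed graph property.
\end{prop}

\section{An application: independence from the axioms of set theory}\label{sec-app}

Given a family of games indexed by a subsidy rate, one may ask whether \emph{some} rate gives the pure closed graph property. The usual axioms of set theory, ZFC, need not answer this question. Let $L$ denote G\"odel's constructible universe.

\begin{cro}\label{cor-zfc}
There is a binary affine family $(G_\theta)$ on the Lebesgue unit interval with $A=[0,1]$, definable without parameters, for which ZFC proves that $G_\theta$ has the pure closed graph property if and only if $\theta\notin L$. If ZFC is consistent, then it is consistent with each of the following statements:
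\begin{itemize}
\item[(1)] no $G_\theta$ has the pure closed graph property;
\item[(2)] $G_\theta$ has the pure closed graph property for Lebesgue almost every $\theta$.
\end{itemize}
\end{cro}

The randomized equilibria of this family raise no such issue. ZFC proves that their summaries form one segment, the same for every $\theta$, and that each point of it is a limit of equilibrium summaries of the grid games. The independence comes from asking for pure strategies in the limit.

\section{Related literature}\label{sec-lit}

The continuity of equilibria in the passage to a continuum of players was studied by \cite{Green1984} and \cite{Housman1988}. Proposition~\ref{prop-criterion} combines Theorem~A with an idea found in Housman's work, that an equilibrium can be approximated exactly if the games are perturbed. \cite{RSY1995} and \cite{KRS1997} showed that pure equilibria may fail to exist on the Lebesgue interval with uncountably many actions. Example~\ref{ex-reveal} isolates the mechanism behind such examples.

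The closest results characterize spaces on which all games behave well. For existence, see \cite{KS2009} and \cite{HS2013}, and see \cite{Otsuka2025} for recent work without countable generation. For the closed graph property, see \cite{QY2014}, \cite{QYZ2016}, \cite{HSS2017} and \cite{CWX}. The necessity results in this literature show that some game fails. Theorem~\ref{thm-complete} determines the complexity of the set of games that fail.

For a single game, \cite{FXZ2016} characterized the distributions of pure equilibria under countability or saturation, and showed that their characterization breaks down on the Lebesgue interval. Theorem~\ref{thm-universal} shows that no Borel condition on the distribution can replace it there. Proposition~\ref{prop-generic} is an elementary perturbation argument. Deeper generic results, for differentiable payoffs, are due to \cite{CP2021}.

Our proof borrows three ideas. The use of ergodicity in Example~\ref{ex-rotate} is as in \cite{Laczkovich1988}. Lemma~\ref{lem-rigid} adapts the method by which \cite{Kun2021} built regular measurable forests with no nonzero integrable circulation: one repeatedly adds a height coordinate and repairs a small boundary. We apply it to a family of couplings, so that exactly one degree of freedom survives in each. The congestion term in Lemma~\ref{lem-congestion} is handled by the monotonicity argument of \cite{LL2007}. We also use the folklore fact that there is no measurable parity function of infinitely many bits.

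\section{Appendix}\label{sec-appendix}

\subsection{Proofs of the Claims and of Proposition~\ref{prop-criterion}}

\begin{proof}[Proof of Claim~\ref{claim-reveal}]
If all players in the grid games toss fair coins, the summaries converge to the uniform distribution. In the large game, let $\pi(i)$ be the probability that player $i$ chooses $i$. The summary has density $\pi$ on $(0,1]$, so it is uniform only if $\pi=1/2$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim-rotate}]
Let $\pi(i)$ be the probability of $i+\alpha$. The summary has density $1-\pi(a)+\pi(a-\alpha)$. It is uniform exactly when $\pi$ is invariant under the rotation. By ergodicity, this means that $\pi$ is constant almost everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-criterion}]
If $P(G)=E(G)$, Theorem~A gives the property. For the converse, and for the second assertion, it suffices to show that every $\tau\in E(G)$ is a limit of summaries of pure equilibria along some sequence $G^n\to G$.

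Let $g$ be an equilibrium with $s(g)=\tau$, and put $\zeta=\int\delta_{G(i)}\otimes g(i)\dd\lambda(i)$. This measure is concentrated on triples $(B,u,a)$ in which $a$ maximizes $u(\cdot,\tau)$ over $B$. Empirical measures of independent samples converge weakly almost surely \citep[Theorem 11.4.1]{Dudley2002}. Hence there is a sequence $(B_j,u_j,a_j)$ of such triples whose empirical measures converge to $\zeta$.

Put $\tau^n=\frac1n\sum_{j\le n}\delta_{a_j}$ and $r_n=\|\tau^n-\tau\|+2/n$, so that $r_n\to0$. Define $T_n\colon\cM(A)\to\cM(A)$ by $T_n(\tau)=\tau$ and
\[
T_n(\tau')=\tau+\Bigl(1-\frac{r_n}{\|\tau'-\tau\|}\Bigr)^+(\tau'-\tau)\qquad(\tau'\ne\tau).
\]
This map is continuous, moves each point by at most $r_n$, and sends the closed $r_n$-ball around $\tau$ to $\tau$. Let $G^n$ have equal weights, feasible sets $B_j$ and payoffs $u_j^n(a,\tau')=u_j(a,T_n(\tau'))$. After any unilateral deviation from $(a_1,\dots,a_n)$, the summary is still in that ball. So this profile is a pure equilibrium.

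Let $\operatorname{osc}(u,r)$ be the largest change in $u$ caused by moving its second argument by at most $r$. It is continuous in $u$ and decreases to $0$ as $r\downarrow0$. For every $r>0$,
\[
\limsup_n\frac1n\sum_{j\le n}\min\{1,\|u_j^n-u_j\|_\infty\}\le\int\min\{1,\operatorname{osc}(u,r)\}\dd\zeta .
\]
The right side tends to $0$ with $r$. Therefore $G^n\to G$.
\end{proof}

\subsection{Proofs of the main theorems}

We first encode an analytic set by logical clauses, and then turn the clauses into binary choices with a prescribed summary. Payoffs that enforce this summary are added in Subsection~\ref{subsubsec-universal}.

\subsubsection{Lemmas}

Let $X=\{0,1\}^\bN$ carry the fair coin measure $\mu$. For $m\ge1$ let $\sigma_m$ flip the $m$th coordinate, and let $\sigma_0$ be the identity. Given a countable set $V$ of \emph{variables}, an \emph{assignment} is a family $t=(t_v)_{v\in V}$ of measurable functions $X\to[0,1]$. It is \emph{Boolean} if all its values are almost surely $0$ or $1$.

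A \emph{literal} is a symbol $v^{(m)}$ or $\neg v^{(m)}$, with $v\in V$ and $m\ge0$. Its value at $x$ is $t_v(\sigma_mx)$ or $1-t_v(\sigma_mx)$, respectively. We omit the superscript when $m=0$. A \emph{clause} is a nonempty finite list of literals, written with $\vee$. An assignment is a \emph{solution} of a countable system of clauses if, in each clause, the values of the literals sum to at least $1$ almost everywhere.

Let $Q=\bQ\cap[-1,2]$. Our system will contain variables $\gamma_{l,q}$ for $l\in\{1,2\}$ and $q\in Q$. An assignment is \emph{truthful at} $z\in\bR^2$ if each $\gamma_{l,q}$ is almost surely $1$ when $z_l>q$ and almost surely $0$ when $z_l<q$.

\begin{lem}\label{lem-clauses}
For every analytic $S\subseteq[0,1]^2$ there is a countable system of clauses such that
\begin{itemize}
\item[(a)] for every $z\in\bR^2$, some solution is truthful at $z$;
\item[(b)] for $z\in[0,1]^2$, some Boolean solution is truthful at $z$ if and only if $z\in S$.
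\end{itemize}
\end{lem}

\begin{proof}
Write $S$ as the projection of a closed set $F\subseteq[0,1]^2\times\bN^\bN$. For a finite word $w$ over $\bN$, let $F_w$ be the closure of $\{z:(z,\beta)\in F\text{ for some }\beta\text{ extending }w\}$. Write $\beta|n$ for the first $n$ letters of $\beta$. Since $F$ is closed,
\begin{equation}\label{eq-suslin}
z\in S\iff\text{there is }\beta\in\bN^\bN\text{ with }z\in F_{\beta|n}\text{ for all }n\ge1 .
\end{equation}

Besides the $\gamma_{l,q}$, take variables $h_w$ and $r_{w,m}$ for all words $w$ and all $m\ge0$. Let $wm$ denote $w$ followed by the letter $m$. The clauses are:
\begin{itemize}[leftmargin=3em]
\item[(C1)] $r_{\emptyset,0}$;
\item[(C2)] $\neg r_{w,m-1}\vee r_{wm,0}\vee r_{w,m}$, for all $w$ and all $m\ge1$;
\item[(C3)] $\neg r_{w,m}\vee h_w\vee h_w^{(m)}$ and $\neg r_{w,m}\vee\neg h_w\vee\neg h_w^{(m)}$, for all $w$ and all $m\ge1$;
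\item[(C4)] $\neg r_{w,0}\vee\neg\gamma_{1,q_1}\vee\gamma_{1,q_1'}\vee\neg\gamma_{2,q_2}\vee\gamma_{2,q_2'}$, for all $w\neq\emptyset$ and all rectangles $[q_1,q_1']\times[q_2,q_2']$ with endpoints in $Q$ that are disjoint from $F_w$.
\end{itemize}
One may read $r_{w,m}$ as ``a search has reached $w$ and has passed over its first $m$ successors''. In this proof we use the same symbol for a variable and its assigned function.

For (a), put $r_{\emptyset,m}=1$ for all $m$, and $r_{w,m}=0$ for $w\ne\emptyset$. Put $h_w=1/2$ and $\gamma_{l,q}=\mathbf 1\{z_l>q\}$. All clauses hold.

For (b), first let $z\in S$ and take $\beta$ as in \eqref{eq-suslin}. For $w=\beta|n$ with $n\ge0$, put
\[
r_{w,m}=\mathbf 1\{m<\beta_{n+1}\},\qquad h_w(x)=x_1+\dots+x_{\beta_{n+1}}\bmod 2 .
\]
For all other words put $r_{w,m}=h_w=0$, and define $\gamma_{l,q}$ as before. Clauses (C1) and (C2) hold by inspection. Clauses (C3) hold because flipping a coordinate $m<\beta_{n+1}$ changes $h_{\beta|n}$. In (C4), if $r_{w,0}=1$ then $z\in F_w$, so $z$ lies outside the closed rectangle. Thus $z_l<q_l$ or $z_l>q_l'$ for some $l$, and the corresponding literal equals $1$.

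Conversely, take a Boolean solution that is truthful at $z\in[0,1]^2$. Let
\[
D_w=\{x:r_{w,m}(x)=1\text{ for all }m\ge1\}.
\]
By (C3), $\mu(D_w)\le\int|h_w-h_w\circ\sigma_m|\dd\mu$ for every $m\ge1$. The right side tends to $0$, because $h_w$ can be approximated in $L^1$ by functions of finitely many coordinates. Hence every $D_w$ is null.

Choose $x$ outside all the $D_w$ at which all clauses and all truthfulness conditions hold. If $r_{w,0}(x)=1$, there is a least $m\ge1$ with $r_{w,m}(x)=0$, and (C2) gives $r_{wm,0}(x)=1$. Starting from (C1), we obtain $\beta$ with $r_{\beta|n,0}(x)=1$ for all $n$. Suppose that $z\notin F_{\beta|n}$ for some $n\ge1$. Then $z$ is interior to a rectangle as in (C4) for $w=\beta|n$, and all five literals of that clause vanish at $x$. This is impossible, so $z\in S$ by \eqref{eq-suslin}.
\end{proof}

The next lemma replaces the rotation in Example~\ref{ex-rotate}. Let $\Omega=[0,1]^\bN$ carry the product Lebesgue measure $\Lambda$. For a countable set $O$ put $\Xi=O\times\Omega$, and write the points of $\Xi^2$ as $(o,\omega,o',\omega')$.

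\begin{lem}\label{lem-rigid}
Let $\eta$ be a finite measure on a standard Borel space $Y$, and let $(\alpha_y)_{y\in Y}$ be a Borel family of probability measures on $O$. There is a Borel family $(\kappa_y)$ of probability measures on $\Xi^2$, each with both marginals equal to $\alpha_y\otimes\Lambda$, such that $\kappa=\int\delta_y\otimes\kappa_y\dd\eta(y)$ has the following property. If $\pi$ is a bounded measurable function on $Y\times\Xi^2$ and
\begin{equation}\label{eq-moment}
\int\pi\cdot(\omega_n'-\omega_n)\dd\kappa=0\qquad\text{for all }n,
\end{equation}
then $\pi$ agrees $\kappa$-almost everywhere with a function of $y$. Moreover, $\omega\ne\omega'$ holds $\kappa$-almost everywhere.
\end{lem}

\begin{proof}
Put $\Xi_n=O\times[0,1]^n$, $\varepsilon_n=2^{-n^2}$ and $\bar\varepsilon_n=\sum_{k>n}\varepsilon_k$. Then $\bar\varepsilon_n/\varepsilon_n\to0$. Take a countable algebra that generates the Borel sets of $Y\times\Xi^2$ and whose members involve only finitely many coordinates of $\omega$ and $\omega'$. List its indicator functions as $\psi_1,\psi_2,\dots$, so that each occurs infinitely often and $\psi_n$ is a function on $Y\times\Xi_{n-1}^2$. This can be arranged by inserting the zero function where necessary.

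In Steps 1 and 2 we fix $y$. Every operation there is Borel in $y$.

\medskip\noindent\textbf{Step 1.}
We construct probability measures $\kappa^n$ on $\Xi_n^2$, both of whose marginals are the product of $\alpha_y$ and Lebesgue measure. Start with $\kappa^0=\alpha_y\otimes\alpha_y$. Given $\kappa^{n-1}$, put
\[
\varphi_n=\psi_n-\int\psi_n\dd\kappa^{n-1},\qquad D=\varepsilon_n\varphi_n,\qquad
M=\int D^+\dd\kappa^{n-1}=\int D^-\dd\kappa^{n-1}.
\]
Then $|D|\le\varepsilon_n$ and $2M\le\varepsilon_n$.

Draw $(\xi,\xi')$ from $\kappa^{n-1}$, and draw $r$ independently and uniformly from $[0,1]$. Let $\Gamma$ be the unnormalized law of $((\xi,r),(\xi',r+D))$ on the event $\{D^-\le r\le1-D^+\}$. It has mass $1-2M$. On this event $r+D$ ranges over $[D^+,1-D^-]$. Define four further unnormalized laws:
\begin{align*}
&L_0:\ (\xi,r)\text{ on }\{r<D^-\}, && L_1:\ (\xi,r)\text{ on }\{r>1-D^+\},\\
&L_0':\ (\xi',r)\text{ on }\{r<D^+\}, && L_1':\ (\xi',r)\text{ on }\{r>1-D^-\}.
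\end{align*}
Each has mass $M$. The first marginal of $\Gamma$ falls short of the required one by $L_0+L_1$, and the second by $L_0'+L_1'$. Hence
\[
\kappa^n=\Gamma+\frac{L_0\otimes L_0'+L_1\otimes L_1'}{M}
\]
has the required marginals. The fraction is read as $0$ if $M=0$.

Both $\kappa^{n-1}$ and the projection of $\kappa^n$ to $\Xi_{n-1}^2$ dominate the projection of $\Gamma$. So for every Borel $F\colon\Xi_{n-1}^2\to[0,1]$,
\begin{equation}\label{eq-tv}
\Bigl|\int F\dd\kappa^n-\int F\dd\kappa^{n-1}\Bigr|\le2M\le\varepsilon_n .
\end{equation}
Under $\Gamma$ we have $\omega_n'-\omega_n=\varepsilon_n\varphi_n$. Under the rest of $\kappa^n$ we have $|\omega_n'-\omega_n|\le\varepsilon_n$. Therefore
\begin{equation}\label{eq-height}
\int|\omega_n'-\omega_n-\varepsilon_n\varphi_n|\dd\kappa^n\le 2M\cdot2\varepsilon_n\le2\varepsilon_n^2 .
\end{equation}

\medskip\noindent\textbf{Step 2.}
By \eqref{eq-tv}, for each $n$ the projections of $\kappa^N$ to $\Xi_n^2$ converge in total variation as $N\to\infty$. The limits are consistent, so they define a probability measure $\kappa_y$ on $\Xi^2$. Both its marginals are $\alpha_y\otimes\Lambda$, and
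\[
\Bigl|\int F\dd\kappa_y-\int F\dd\kappa^n\Bigr|\le\bar\varepsilon_n\qquad\text{for all Borel }F\colon\Xi_n^2\to[0,1].
\]
For a bounded function $F$ on $Y\times\Xi^2$, write $\overline F(y)=\int F(y,\cdot)\dd\kappa_y$. Apply the last bound to half the integrand in \eqref{eq-height}, and apply it at level $n-1$ to $\psi_n$. This gives
\begin{equation}\label{eq-approx}
\int\Bigl|\frac{\omega_n'-\omega_n}{\varepsilon_n}-\bigl(\psi_n-\overline{\psi_n}\bigr)\Bigr|\dd\kappa_y
\le2\varepsilon_n+\frac{2\bar\varepsilon_n}{\varepsilon_n}+\bar\varepsilon_{n-1}.
\end{equation}
The right side does not depend on $y$ and tends to $0$.

\medskip\noindent\textbf{Step 3.}
Let $\pi$ satisfy \eqref{eq-moment}; we may take it to be Borel. Let $\psi$ be one of the listed indicators. Letting $n\to\infty$ in \eqref{eq-approx} along the indices with $\psi_n=\psi$, we obtain
\[
0=\int\pi\,(\psi-\overline\psi)\dd\kappa=\int(\pi-\overline\pi)\,\psi\dd\kappa .
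\]
The algebra generates the Borel sets, so $\pi=\overline\pi$ almost everywhere.

Finally, $\pi=\omega_1\mathbf 1\{\omega=\omega'\}$ satisfies \eqref{eq-moment}. Hence $\omega_1=\overline\pi(y)$ almost everywhere on $\{\omega=\omega'\}$. Since $\omega_1$ is uniform under each $\kappa_y$, this set is null.
\end{proof}

We now pass from clauses to choices. Let $(J,\lambda_J)$ and $(B,\nu)$ be standard Borel probability spaces, and let $b_0,b_1\colon J\to B$ be Borel. Think of $j\in J$ as choosing $b_1(j)$ with probability $\pi(j)$, and $b_0(j)$ otherwise. A measurable $\pi\colon J\to[0,1]$ is \emph{balanced} if
\begin{equation}\label{eq-balanced}
\int_J\bigl(\pi(j)\delta_{b_1(j)}+(1-\pi(j))\delta_{b_0(j)}\bigr)\dd\lambda_J(j)=\nu .
\end{equation}
Given also a Borel map $x\colon J\to X$ and disjoint Borel sets $J_v\subseteq J$ for $v\in V$, we say that $\pi$ \emph{represents} an assignment $t$ if $\pi=t_v\circ x$ almost everywhere on each $J_v$.

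\begin{lem}\label{lem-choices}
For every countable system of clauses, these objects can be chosen so that:
\begin{itemize}
\item[(a)] $\lambda_J$ is atomless, $b_0\ne b_1$ almost everywhere, each $J_v$ has positive measure, and $x$ has conditional law $\mu$ on each $J_v$;
\item[(b)] every balanced $\pi$ represents a solution;
\item[(c)] every solution is represented by a balanced $\pi$, which can be taken $\{0,1\}$-valued if the solution is Boolean.
\end{itemize}
\end{lem}

\begin{proof}
Every assignment satisfies $v\vee\neg v$. Adding these clauses, we may assume that every variable occurs in some clause.

\medskip\noindent\textbf{Step 1.}
Let $C$ be the set of clauses and $k_c$ the length of $c$. Choose weights $\rho_c>0$ with $\sum_c(2k_c-1)\rho_c=1$. Let $O$ be the set of occurrences of literals, that is, of pairs consisting of a clause and a position in it. An occurrence $o$ has a clause $c(o)$, a variable $v(o)$, a superscript $m(o)$ and a sign $e(o)$. The sign is $0$ for a negated literal and $1$ otherwise.

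Put $\rho_v=\sum_{o:\,v(o)=v}\rho_{c(o)}$. Apply Lemma~\ref{lem-rigid} with
\[
Y=V\times X,\qquad\eta=\sum_v\rho_v\,\delta_v\otimes\mu,\qquad
\alpha_{(v,x)}(\{o\})=\frac{\rho_{c(o)}}{\rho_v}\mathbf 1\{v(o)=v\}.
\]
Define
\[
B=C\times X\times\Omega\times\{0,1\},\qquad
\nu=\sum_c\rho_c\,\delta_c\otimes\mu\otimes\Lambda\otimes\bigl(k_c\delta_1+(k_c-1)\delta_0\bigr).
\]
We call $\{c\}\times X\times\Omega\times\{e\}$ the \emph{sheet} $(c,e)$.

The space $J$ has two parts. The first is $Y\times\Xi^2$ with the measure $\kappa$. For $j=(v,x,o,\omega,o',\omega')$ put
\[
b_0(j)=\bigl(c(o),\sigma_{m(o)}x,\omega,1-e(o)\bigr),\qquad
b_1(j)=\bigl(c(o'),\sigma_{m(o')}x,\omega',e(o')\bigr).
\]
Let $J_v$ consist of the points of this part with first coordinate $v$.

The second part consists of \emph{slack} points $j=(c,l,x,\omega)$ with $1\le l\le k_c-1$. It carries the measure $\rho_c\,\mu\otimes\Lambda$ for each $(c,l)$. For these points put $b_e(j)=(c,x,\omega,e)$ for $e=0,1$.

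On both parts, the map $x$ is the $X$-coordinate. The parts have masses $\sum_ck_c\rho_c$ and $\sum_c(k_c-1)\rho_c$, which sum to $1$. Property (a) follows from Lemma~\ref{lem-rigid} and the definitions.

\medskip\noindent\textbf{Step 2.}
Let $\pi$ be balanced, and integrate the $n$th $\Omega$-coordinate of $B$ against both sides of \eqref{eq-balanced}. The right side gives $1/2$. The left side gives
\[
\int_J\omega_n\dd\lambda_J+\int\pi\cdot(\omega_n'-\omega_n)\dd\kappa
=\frac12+\int\pi\cdot(\omega_n'-\omega_n)\dd\kappa .
\]
So \eqref{eq-moment} holds. By Lemma~\ref{lem-rigid}, $\pi$ is almost everywhere a function of $(v,x)$ on the first part. That is, $\pi$ represents an assignment.

\medskip\noindent\textbf{Step 3.}
Let $\pi$ be any function that represents an assignment $t$. We compute the left side of \eqref{eq-balanced}, taking densities with respect to $\rho_c\,\mu\otimes\Lambda$ on the sheets of $c$.

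Both marginals of $\kappa_y$ are $\alpha_y\otimes\Lambda$, and each $\sigma_m$ is an involution that preserves $\mu$. Hence an occurrence $o$ in $c$ contributes the density $t_{v(o)}(\sigma_{m(o)}x)$ to the sheet $(c,e(o))$ through $b_1$. It contributes one minus this density to the sheet $(c,1-e(o))$ through $b_0$. For either sign, the sheet $(c,1)$ thus receives the value of the literal, and $(c,0)$ receives one minus that value.

Let $N_c(x)\in[0,k_c]$ be the sum of the values of the literals of $c$, and put $Z_c(x,\omega)=\sum_l\pi(c,l,x,\omega)$. The total densities on $(c,1)$ and $(c,0)$ are $N_c+Z_c$ and $2k_c-1-N_c-Z_c$. So $\pi$ is balanced if and only if
\begin{equation}\label{eq-slack}
N_c+Z_c=k_c\quad\text{almost everywhere, for every }c.
\end{equation}
Since $Z_c\le k_c-1$, this forces $N_c\ge1$. Together with Step 2, this proves (b). Conversely, if $t$ is a solution, then
\[
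\pi(c,l,x,\omega)=\min\bigl\{1,(k_c-N_c(x)-l+1)^+\bigr\}
\]
satisfies \eqref{eq-slack}. These values are $0$ or $1$ when $N_c(x)$ is an integer. This proves (c).
\end{proof}

The last preparatory lemma places $J$ on an interval in a way that makes the grid games converge.

\begin{lem}\label{lem-interval}
Let $(J,\lambda_J)$ be an atomless standard Borel probability space, and let $H$ be a Borel map from $J$ to a compact metric space $Z$. There is an isomorphism $\iota\colon[0,1]\to J$ modulo null sets such that $H\circ\iota$ agrees almost everywhere with a map $[0,1]\to Z$ that has at most countably many discontinuities.
\end{lem}

\begin{proof}
Let $\Delta\subseteq[0,1]$ be the Cantor set. There is a continuous surjection $\Delta\to Z$, and taking least preimages gives it a Borel right inverse. Compose $H$ with this inverse, pair the result with a Borel injection $J\to\Delta$, and identify $\Delta^2$ with $\Delta$. We obtain a Borel injection $\zeta\colon J\to\Delta$ and a continuous $H'\colon\Delta\to Z$ with $H=H'\circ\zeta$.

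The law of $\zeta$ is atomless. So its quantile function $q\colon[0,1]\to\Delta$ is strictly increasing, and it carries Lebesgue measure to that law. Borel injections have Borel images and Borel inverses. Hence $\iota=\zeta^{-1}\circ q$ is an isomorphism modulo null sets. The required map is $H'\circ q$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm-universal}}\label{subsubsec-universal}

There are three steps. We specify the players and their intended choices, then the payoffs, and finally we treat the grid games.

\medskip\noindent\textbf{Step 1.}
Apply Lemma~\ref{lem-choices} to the system from Lemma~\ref{lem-clauses}. Fix distinct $a^0,a^1\in A$. Since $A$ is uncountable, the Borel isomorphism theorem lets us regard $B$ as a Borel subset of $A\setminus\{a^0,a^1\}$.

Give each $j\in J$ an affine function $R_j$ on $\bR^2$. It is $R_j(z)=z_l-q$ if $j\in J_{\gamma_{l,q}}$, and $R_j=0$ if $j$ lies in none of these sets. Identifying $R_j$ with its coefficients, we view the \emph{data} $(b_0(j),b_1(j),R_j)$ as a point of $A^2\times[-2,2]^3$.

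Use Lemma~\ref{lem-interval}, rescaled, to identify $J$ with $[0,1/2]$. Give each $i\in(1/2,1]$ the data $(a^0,a^1,0)$, and call these players \emph{free}. Every $i\in[0,1]$ now has data $(b_0(i),b_1(i),R_i)$, with at most countably many discontinuities in $i$. Put
\[
\tau_p=\tfrac12\nu+\tfrac{1-p}2\delta_{a^0}+\tfrac p2\delta_{a^1},\qquad
\Phi(i,z)=\begin{cases}
\{b_1(i)\}&\text{if }R_i(z)>0,\\
\{b_0(i),b_1(i)\}&\text{if }R_i(z)=0,\\
\{b_0(i)\}&\text{if }R_i(z)<0.
\end{cases}
\]
A profile $g$ \emph{obeys} $z$ if $g(i)$ is concentrated on $\Phi(i,z)$ for almost every $i$. For every $p\in[0,1]$ we claim:
\begin{itemize}[leftmargin=3em]
\item[(F1)] for every $z\in\bR^2$, some profile obeys $z$ and has summary $\tau_p$;
\item[(F2)] for $z\in[0,1]^2$, some pure profile obeys $z$ and has summary $\tau_p$ if and only if $z\in S$.
\end{itemize}

Take a solution that is truthful at $z$, and represent it by a balanced $\pi$. Let each $j\in J$ choose $b_1(j)$ with probability $\pi(j)$. Let the free players in $(1/2,(1+p)/2]$ choose $a^1$, and let the others choose $a^0$. This profile obeys $z$ and has summary $\tau_p$. It can be taken pure if the solution is Boolean. By Lemma~\ref{lem-clauses}, this gives (F1) and the ``if'' part of (F2).

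Conversely, let a pure profile obey $z$ and have summary $\tau_p$. Almost all players in $J$ choose in $B$, and the free players choose outside $B$. So the indicator $\pi$ of choosing $b_1$ is balanced on $J$. By Lemma~\ref{lem-choices}(a) and (b), it represents a Boolean solution that is truthful at $z$. Hence $z\in S$.

\medskip\noindent\textbf{Step 2.}
Let $C_0$ be the space of continuous functions on $A$ that vanish at $a^0$ and $a^1$. Choose $\chi_1,\chi_2,\ldots\in C_0$, bounded in absolute value by $1$, whose span is dense in $C_0$. Define
\[
K(a,\tau)=\sum_{m\ge1}2^{-m}\chi_m(a)\int\chi_m\dd(\tau-\tau_0),\qquad
\hat p(\tau)=\frac2{d(a^0,a^1)}\int d(\cdot,a^0)\dd(\tau-\tau_0).
\]
Both functions are continuous, and both are affine in $\tau$. They satisfy
\begin{equation}\label{eq-K}
K(\cdot,\tau_p)=0,\qquad\hat p(\tau_p)=p,\qquad K(a^0,\cdot)=K(a^1,\cdot)=0 .
\end{equation}

\begin{lem}\label{lem-congestion}
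For $\theta\in[0,1]$, let $G_\theta$ be a large game with payoffs
\[
u_i^\theta(a,\tau)=U_i\bigl(a,(\theta,\hat p(\tau))\bigr)-K(a,\tau).
\]
Suppose that, for almost every $i$ and all $z\in\bR^2$, the set of maximizers of $U_i(\cdot,z)$ over $A_i$ is $\Phi(i,z)$. Then $G_\theta$ satisfies (i) and (ii) of Theorem~\ref{thm-universal}.
\end{lem}

\begin{proof}
By \eqref{eq-K}, a profile with summary $\tau_p$ is an equilibrium if and only if it obeys $(\theta,p)$. In view of (F1) and (F2), it remains to show that every equilibrium $g$ has some $\tau_p$ as its summary.

Put $\tau=s(g)$ and $z=(\theta,\hat p(\tau))$. By (F1), there is a profile $g^*$ that obeys $z$ and has summary $\tau_0$. For almost every $i$,
\[
\int K(\cdot,\tau)\dd\bigl(g(i)-g^*(i)\bigr)\le\int U_i(\cdot,z)\dd\bigl(g(i)-g^*(i)\bigr)\le0 .
\]
The first inequality holds because $g(i)$ is a best reply. The second holds because $g^*(i)$ is concentrated on the maximizers of $U_i(\cdot,z)$. Integrating the left side over $i$ gives
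\[
\sum_m2^{-m}\Bigl(\int\chi_m\dd(\tau-\tau_0)\Bigr)^2\le0 .
\]
Thus $\tau-\tau_0$ annihilates $C_0$, so $\tau$ agrees with $\tau_0$ outside $\{a^0,a^1\}$. Its remaining mass $1/2$ lies on these two points. Hence $\tau=\tau_p$ for some $p\in[0,1]$.
\end{proof}

Now take
\[
A_i=\{b_0(i),b_1(i)\},\qquad U_i(a,z)=d(a,b_0(i))\,R_i(z).
\]
This defines a binary affine family to which Lemma~\ref{lem-congestion} applies. Parts (i) and (ii) follow.

\medskip\noindent\textbf{Step 3.}
The characteristic $G_\theta(i)$ is a continuous function of the data of $i$. So $G_\theta$ has at most countably many discontinuities, and its grid games converge to it.

Fix $p$. Form $G'$ from $G_\theta$ by restricting the free players in $(1/2,(1+p)/2]$ to $a^1$ and the other free players to $a^0$. The grid games of $G'$ converge to $G'$ for the same reason. By \eqref{eq-K}, a free player receives $0$ from both of her original actions, whatever the summary. Therefore every equilibrium of $G'$ is an equilibrium of $G_\theta$, and the same holds for their grid games.

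Every feasible profile of $G'$ puts mass $p/2$ on $a^1$. Part (i) and the profile built for (F1) thus give $E(G')=\{\tau_p\}$. The grid games of $G'$ have finite action sets, so they have Nash equilibria $g^n$. By Theorem~A, $s(g^n)\to\tau_p$. This proves (iii).\qed

\subsubsection{Proofs of Theorem~\ref{thm-complete} and Corollary~\ref{cor-exist}}

\begin{lem}\label{lem-upper}
In $\cG_A\times\cM(A)$, the set $\{(G,\tau):\tau\in E(G)\}$ is closed and the set $\{(G,\tau):\tau\in P(G)\}$ is analytic.\footnote{The first assertion also follows from \citet[Proposition 1]{CWX}.}
\end{lem}

\begin{proof}
The function
\[
\Psi(B,u,a,\tau)=\min\Bigl\{1,\ d(a,B)+\bigl|\max_{b\in B}u(b,\tau)-u(a,\tau)\bigr|\Bigr\}
\]
is bounded and continuous. It vanishes exactly when $a$ is a best reply to $\tau$ in $B$.

Let $(G_n,\tau_n)\to(G,\tau)$, and let $g_n$ be an equilibrium of $G_n$ with summary $\tau_n$. The measures $\zeta_n=\int\delta_{G_n(i)}\otimes g_n(i)\dd\lambda$ have convergent marginals, so they are tight. Let $\zeta$ be a subsequential limit. Its marginals are $\lambda G^{-1}$ and $\tau$. Since $\int\Psi\dd(\zeta_n\otimes\delta_{\tau_n})=0$, we also have $\int\Psi\dd(\zeta\otimes\delta_\tau)=0$. Disintegrating $\zeta$ over the characteristics and composing with $G$ gives an equilibrium of $G$ with summary $\tau$.

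For the second assertion, the pure profiles form a Polish space under convergence in measure, and $s$ is continuous on it. The pairs $(G,f)$ with $\int\Psi(G(i),f(i),s(f))\dd\lambda=0$ form a closed set. The set in question is its image under the continuous map $(G,f)\mapsto(G,s(f))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-complete}]
By Proposition~\ref{prop-criterion}, $G$ has the property if and only if every $\tau$ satisfies ``$\tau\notin E(G)$ or $\tau\in P(G)$''. By Lemma~\ref{lem-upper}, the quoted condition is analytic in $(G,\tau)$. So the games with the property form a $\PiTwo$ set. Continuous preimages of $\PiTwo$ sets are $\PiTwo$, which gives the ``if'' part of (ii).

Now let $\Theta\subseteq[0,1]$ be $\PiTwo$, and let $N$ be the set of irrationals in $[0,1]$. Every nonempty Polish space is a continuous image of $N$. Hence $\Theta=\{\theta:(\theta,p)\in S_0\text{ for all }p\in N\}$ for some analytic $S_0\subseteq[0,1]\times N$. Apply Theorem~\ref{thm-universal} to
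\begin{equation}\label{eq-S}
S=S_0\cup\bigl([0,1]\times([0,1]\setminus N)\bigr).
\end{equation}
Then $P(G_\theta)=E(G_\theta)$ if and only if $\theta\in\Theta$, and $\tau_0\in P(G_\theta)$ for every $\theta$. This proves (ii). Restricting $\theta$ to the Cantor set proves completeness in (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-exist}]
The set $\{G:P(G)\ne\emptyset\}$ is analytic by Lemma~\ref{lem-upper}. For an analytic $\Theta\subseteq[0,1]$, apply Theorem~\ref{thm-universal} to $S=\Theta\times[0,1]$. Then $P(G_\theta)\neq\emptyset$ if and only if $\theta\in\Theta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-smooth}}

Take $S$ as in \eqref{eq-S}. In Subsection~\ref{subsubsec-universal}, choose $a^0=0$, $a^1=1$ and $\chi_m(a)=a^m(1-a)$. These functions span a dense subspace of $C_0$ by the Weierstrass theorem. Then $\hat p(\tau)=2\int b\dd(\tau-\tau_0)(b)$, and
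\[
K(a,\tau)=\int k(a,b)\dd(\tau-\tau_0)(b),\qquad\text{where }k(a,b)=\frac{ab(1-a)(1-b)}{2-ab}.
\]

Let $W$ be the closure in $\bR^4$ of $\{(i,a,z):i\in[0,1],\ z\in\bR^2,\ a\in\Phi(i,z)\}$. Suppose that the data are continuous at $i$, and that $(i_n,a_n,z_n)\to(i,a,z)$ with $a_n\in\Phi(i_n,z_n)$. Along a subsequence, either $a_n=b_1(i_n)$ and $R_{i_n}(z_n)\ge0$, or $a_n=b_0(i_n)$ and $R_{i_n}(z_n)\le0$. In both cases $a\in\Phi(i,z)$. So for all but countably many $i$, and for all $z$, the section of $W$ at $(i,z)$ is $\Phi(i,z)$.

Every closed subset of $\bR^4$ is the zero set of a nonnegative $C^\infty$ function. Let $c$ be such a function for $W$. Lemma~\ref{lem-congestion} applies with $A_i=[0,1]$ and $U_i(a,z)=-c(i,a,z)$. The payoffs have the stated form, with
\[
F(i,a,\theta,m)=-c\Bigl(i,a,\theta,2m-2\int b\dd\tau_0(b)\Bigr)+\int k(a,b)\dd\tau_0(b).
\]
The conclusion follows from Proposition~\ref{prop-criterion}.\qed

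\subsection{Proof of Proposition~\ref{prop-dichotomy}}

\noindent\textbf{Part (1).}
Let $g$ be an equilibrium with summary $\tau$. By Proposition~\ref{prop-criterion}, we must show that $\tau\in P(G)$.

A saturated space has the following property \citep[see][]{KS2009}. Let $\zeta$ be a probability measure on a product of two Polish spaces, and let a measurable map $G$ have the first marginal of $\zeta$ as its law. Then there is a measurable $f$ such that $(G,f)$ has law $\zeta$. For $\zeta=\int\delta_{G(i)}\otimes g(i)\dd\lambda$, this $f$ is a pure equilibrium with summary $\tau$.

Suppose instead that $A$ is countable. Consider all families $(\pi_a)_{a\in A}$ in $L^\infty(\lambda)$ with
\[
0\le\pi_a\le\mathbf 1\{i:g(i)(\{a\})>0\},\qquad\sum_a\pi_a\le1,\qquad\int\pi_a\dd\lambda=\tau(\{a\}).
\]
Each such family sums to $1$ almost everywhere and is an equilibrium with summary $\tau$. They form a nonempty convex set that is compact in the product of the weak$^*$ topologies. Take an extreme point. If it is not pure, there are $a\ne b$, $\varepsilon>0$ and a set of positive measure on which $\pi_a,\pi_b\ge\varepsilon$. Split this set into two halves of equal measure. Move probability $\varepsilon$ from $a$ to $b$ on one half, and from $b$ to $a$ on the other. This change and its opposite both preserve the constraints, contradicting extremality.

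\medskip\noindent\textbf{Part (2).}
There is a set $I_0$ with $0<\lambda(I_0)<1$ on which $\cI$ is generated, modulo null sets, by one real random variable. That variable has an atomless law, so we may take it to be uniform on $[0,1]$. Composing it with the map $\iota$ of Lemma~\ref{lem-interval} gives a map $\xi\colon I_0\to J$ with conditional law $\lambda_J$. On $I_0$, every profile agrees almost everywhere with a Borel function of $\xi$.

Give each $i\in I_0$ the data of $\xi(i)$, and make all other players free. Put
\[
\tau_p=\lambda(I_0)\,\nu+(1-\lambda(I_0))\bigl((1-p)\delta_{a^0}+p\delta_{a^1}\bigr),
\]
and replace the factor $2$ in $\hat p$ by $1/(1-\lambda(I_0))$. Since $\lambda$ is atomless, the free players can be divided in any proportion. Hence (F1), (F2) and Step 2 of Subsection~\ref{subsubsec-universal} hold as before. Take $S$ as in \eqref{eq-S} and apply Proposition~\ref{prop-criterion}.\qed

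\subsection{Proof of Proposition~\ref{prop-generic}}

Let $T(G,\tau)$ be the integral over $i$ of the diameter of player $i$'s set of best replies to $\tau$. By the maximum theorem, this diameter is upper semicontinuous in $(G(i),\tau)$, and it is bounded. Fatou's lemma, applied along almost everywhere convergent subsequences, shows that $T$ is upper semicontinuous. Since $\cM(A)$ is compact, $G\mapsto\max_\tau T(G,\tau)$ is upper semicontinuous as well. Its zero set is therefore a $G_\delta$. All equilibria of a game in this set are pure, so Proposition~\ref{prop-criterion} applies.

To see that this set is dense, approximate a given game by one with finitely many characteristics and finite feasible sets. Take a continuous function $\chi$ on $A$ that is injective on the union of those sets. Add $\varepsilon i\chi(a)$ to the payoff of player $i$, where $\varepsilon>0$ is small. Fix $\tau$. For each of the finitely many characteristics and each pair of distinct feasible actions, a tie occurs for at most one $i$. Hence the perturbed game has $T=0$ at every $\tau$.\qed

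\subsection{Proof of Corollary~\ref{cor-zfc}}

We use the following facts from \citet[Chapters 13, 16, 25 and 26]{Jech2003}. The set of constructible reals has a $\Sigma^1_2$ definition without parameters, and its cardinality is at most $\aleph_1$. If ZFC is consistent, it is consistent with the axiom of constructibility. It is then also consistent with Martin's axiom together with $2^{\aleph_0}>\aleph_1$. Under the latter hypothesis, every set of reals of cardinality at most $\aleph_1$ is Lebesgue null.

Let $\Theta=[0,1]\setminus L$. The normal form of its definition gives a set $S$ as in \eqref{eq-S}, together with a closed set $F$ projecting onto $S$, both definable without parameters. Starting from $F$, our construction chooses only enumerations of explicit countable sets, the weights $\rho_c$, a countable generating algebra, the functions $\chi_m$, and coding maps between explicit spaces. All of these can be fixed by explicit rules. We use weights proportional to $2^{-n}/(2k_c-1)$ for the $n$th clause, cylinders with rational endpoints, $\chi_m(a)=a^m(1-a)$ with $a^0=0$ and $a^1=1$, and codings by interleaved binary digits.

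The resulting family is definable without parameters. By the proof of Theorem~\ref{thm-complete}, $G_\theta$ has the property exactly when $\theta\in\Theta$. Under the axiom of constructibility, $\Theta$ is empty. Under Martin's axiom with $2^{\aleph_0}>\aleph_1$, it has Lebesgue measure one.\qed

\end{document}
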